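# Balancing correlated campaigns: nearly exact bounds on the approximation factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mu$-$\nu$-Balance problem of Becker, Corò, D'Angelo and Gilbert, $\mu$ campaigns spread in a social network. One adds $k$ seeds so as to maximize the expected number of users reached by at least $\nu$ campaigns or by none. For the correlated setting, in which all campaigns travel along the same random edges, they gave an approximation factor of about $3.16(\nu+1)$ and asked for better guarantees. We determine how far this factor can be improved, for all constants $\mu\ge\nu\ge3$.

We exhibit an explicit number $\Gamma=\Gamma(\mu,\nu)$ such that every constant factor below $\Gamma$ is NP-hard to achieve, even in deterministic two-layer networks. We also give a randomized polynomial-time algorithm with factor $\Gamma+\min\{2,C/\Gamma\}$, where $C$ is an absolute constant. The difference between the two bounds tends to zero as $\nu$ grows, uniformly in $\mu$. For $\mu=\nu$ we have $\Gamma=(\nu+1)/2$, so a linear loss is unavoidable unless P = NP. For $\mu=2\nu$ we have $\Gamma=2\ln\nu+O(1)$.

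## 1 Introduction

A user of a social platform often hears only one side of a debate. A platform that wants to counter this can ask a few users to share further viewpoints and let the network carry them on. Garimella et al. [GGPT17] made this an optimization problem for two campaigns in the independent cascade model of Kempe, Kleinberg and Tardos [KKT15]. Becker et al. [BCDG19] extended it to $\mu$ campaigns, where a user counts as balanced if reached by at least $\nu$ of them or by none.

In the *correlated* setting, an edge that transmits one campaign transmits all of them. For this setting, Becker et al. choose $\lfloor k/\nu\rfloor$ nodes greedily and start $\nu$ campaigns at each. This leads to a fraction $(1-1/e-\epsilon)/(2(\nu+1))$ of the optimum. Their hardness results concern only the heterogeneous setting, where campaigns spread differently. They leave open whether correlated campaigns force any loss that grows with $\nu$.

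**Our Contribution.** We say that an algorithm has *factor* $\rho\ge1$ if it achieves at least $1/\rho$ times the optimum. Fix constants $\mu\ge\nu\ge3$, let $s=\mu-\nu$, and define

$$
\Gamma(\mu,\nu)=1+\sum_{r=2}^{\nu-1}\frac{\mu-1}{r(s+r-1)}\cdot\frac{s}{s+r-2},
$$

where $0/0$ is read as $1$. We prove two results for the correlated setting.

- For every $\epsilon>0$, achieving factor $\Gamma-\epsilon$ is NP-hard (Theorem 3, Section 3).
- A randomized polynomial-time algorithm achieves factor $\Gamma+\min\{2,C/\Gamma\}$, for an absolute constant $C$ (Theorem 7, Section 4).

We always have $\Gamma\ge\ln\nu$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best possible factor is $\Gamma+o(1)$ as $\nu\to\infty$. Its size depends strongly on the number $s$ of spare campaigns:

| $\mu$ | $\Gamma(\mu,\nu)$ |
|---|---|
| $\nu$ | $(\nu+1)/2$ |
| $\nu+1$ | $(2-\pi^2/6)\nu+1+O(1/\nu)$ |
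| $2\nu$ | $2\ln\nu+O(1)$ |
| $\nu+s$, any $s\ge1$ | $\frac{\mu}{s}\big(\ln\min\{s,\nu\}+O(1)\big)$ |

For $\mu=\nu$, the guarantee of [BCDG19] can thus be improved by a multiple of at most $4e/(e-1)\approx6.33$, and our algorithm attains this in the limit. For $\mu\ge2\nu$, the loss drops from linear to logarithmic.

Both results rest on one question. If a seed was meant to start one campaign, how many further campaigns should it start? Lemma 1 answers this in two dual forms. One form gives the proportions of the different kinds of users in our hard instances. The other gives the distribution from which our algorithm samples.

**Related work.** To our knowledge, the factor of [BCDG19] is the best published one for correlated campaigns with $\nu\ge3$, and no lower bound growing with $\nu$ was known. Later work treats co-exposure to two campaigns [TAG20] and the balancing of two opinions in sparse networks [KSS21].

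Ashley et al. [A+11] study covering elements twice, a problem that contains Densest $k$-Subgraph. Such reductions do not carry over directly to correlated campaigns, because a single node can supply everything a user lacks. Barman, Fawzi and Fermé [BFF20] match LP rounding with Label Cover hardness for coverage with concave rewards. We follow the same general plan, although our reward is a threshold and is not even monotone.

Our reduction uses the partition gadget of Feige [Fei98], and pads questions with dummy coordinates in the spirit of Feige and Kilian [FK00]. Splitting users by their initial exposure, and starting $\nu$ campaigns at one node, are ideas from [BCDG19].

## 2 Preliminaries

### 2.1 Correlated cascades

Let $G=(V,E)$ be a directed graph on $n$ nodes with a probability on every arc. An *outcome* $X$ is obtained by keeping each arc independently with its probability. A campaign reaches $v$ if $X$ has a path, possibly of length zero, from one of its seeds to $v$. In the correlated setting all campaigns use the same outcome.

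### 2.2 The $\mu$-$\nu$-Balance problem

> **Correlated $\mu$-$\nu$-Balance**
>
> *Input:* A graph $G$ with arc probabilities, initial seed sets $I_1,\dots,I_\mu\subseteq V$, and a budget $k\ge\nu$.
>
> *Find:* A set $\mathcal S\subseteq V\times[\mu]$ of at most $k$ pairs that maximizes $\Phi(\mathcal S)$. A pair $(u,c)$ makes $u$ an additional seed of campaign $c$. The value $\Phi(\mathcal S)$ is the expected number of nodes reached by no campaign or by at least $\nu$.

The convention $k\ge\nu$ is that of [BCDG19]. It ensures that the optimum is at least $1$.

**Deficiencies.** Fix an outcome. Suppose that the initial seeds bring exactly $\nu-r$ campaigns to a node, where $1\le r\le\nu-1$. We call such a node *open*, with *deficiency* $r$. The set $M$ of campaigns that it misses has size $s+r$. The node is counted by $\Phi$ exactly if the new seeds bring it at least $r$ members of $M$. In that case we call it *completed*.

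**Bundles.** A *bundle* of size $b$ with *leader* $c$ is a uniformly random $b$-subset $B\subseteq[\mu]$ containing $c$. For $r\in[\nu]$, let $M$ be an independent, uniformly random $(s+r)$-set containing $c$. Define

$$P(b,r)=\Pr\big[\,|B\cap M|\ge r\,\big],\qquad P(0,r)=0 .$$

By symmetry, this probability is unchanged if we fix either $B$ or $M$. Note that $P(b,r)=0$ for $b<r$, and $P(b,r)=1$ for $b\ge\nu$. Put

$$w_1=1,\qquad w_r=\frac{\mu-1}{r(s+r-1)}\cdot\frac{s}{s+r-2}\quad(2\le r\le\nu).$$

Then $\Gamma=\sum_{r<\nu}w_r$. We also write $\Gamma^+=\Gamma+w_\nu$, and note that $w_\nu\le1/\nu$. Let $H_r$ denote the $r$-th harmonic number.

**A Structural Lemma.** Statement (1) below limits what any bundle can achieve for its cost. Statement (2) gives a random size at which $r$ bundles together serve deficiency $r$ once in expectation, for all $r$ simultaneously.

**Lemma 1.**

1. *For $0\le b\le\mu$, we have $\sum_{r=1}^{\nu} r\,w_r\,P(b,r)=\min\{b,\nu\}$.*
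2. *There is a random variable $\beta\in[\nu]$ with $\mathbb E[P(\beta,r)]=1/r$ for every $r\in[\nu]$.*
3. *This variable satisfies $\mathbb E[\beta]=\Gamma^+$ and $\Pr[\beta=\nu]=1/\nu$. Moreover, $H_\nu\le\Gamma^+\le\nu$.*

*Proof.* (1) The cases $b=0,1$ are immediate, and the sum is constant for $b\ge\nu$. It remains to show that the sum grows by $1$ from $b-1$ to $b$, for $2\le b\le\nu$.

The term $r=1$ does not change. For $r\ge2$, take $c=1$ and compare $B=[b]$ with $B=[b-1]$. The two events differ exactly when $M$ contains $b$, has $r-2$ elements in $\{2,\dots,b-1\}$, and has $s$ elements above $b$. Therefore

$$
r w_r\big(P(b,r)-P(b-1,r)\big)
= r w_r\,\frac{\binom{b-2}{r-2}\binom{\mu-b}{s}}{\binom{\mu-1}{s+r-1}}
=\frac{s}{s+r-2}\cdot\frac{\binom{b-2}{r-2}\binom{\mu-b}{s}}{\binom{\mu-2}{s+r-2}} .
$$

If $s=0$, this equals $1$ for $r=2$ and $0$ for $r>2$. If $s\ge1$, arrange $b-2$ red balls and $\mu-b\ge s$ blue balls in random order. The last expression is the probability that exactly $r-2$ red balls precede the $s$-th blue ball. In both cases the sum over $r$ is $1$.

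(2) For $0\le\xi<1$, let

$$Y(\xi)=\int_\xi^1\Big(\frac{1-\xi/u}{1-\xi}\Big)^s\,du .$$

The integrand lies in $[0,1]$ and is non-increasing in $\xi$. Thus $Y$ is continuous and non-increasing, with $Y(0)=1$ and $Y(\xi)\le1-\xi$. So there is a random variable $\theta\in[0,1]$ with $\Pr[\theta\ge\xi]=Y(\xi)$.

Give each campaign other than $c$ an independent uniform mark in $[0,1]$. Let $B$ consist of $c$ and the campaigns with mark at most $\theta$, and set $\beta=\min\{|B|,\nu\}$. For any fixed $(s+r)$-set $M\ni c$, we then have $\mathbb E[P(\beta,r)]=\Pr[|B\cap M|\ge r]$.

For $r=1$ this probability is $1$. For $r\ge2$ it is the probability that the $(r-1)$-th smallest mark in $M\setminus\{c\}$ is at most $\theta$. That mark has density $\xi^{r-2}(1-\xi)^s/Z$, where $Z$ is the normalizing constant. Hence

$$
\mathbb E[P(\beta,r)]=\frac1Z\int_0^1\!\!\int_0^u\xi^{r-2}(1-\xi/u)^s\,d\xi\,du=\int_0^1u^{r-1}\,du=\frac1r .
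$$

(3) Put $b=\beta$ in (1) and take expectations. This gives $\mathbb E[\beta]=\sum_{r\le\nu}w_r=\Gamma^+$. By (2), $\Pr[\beta\ge r]\ge1/r$, with equality for $r=\nu$. Summing over $r$ gives $\Gamma^+\ge H_\nu$. Finally, $\Gamma^+\le\nu$ because $\beta\le\nu$. ∎

In particular, $\Gamma\ge H_{\nu-1}\ge\ln\nu$. The values in the table are verified in Appendix A.

## 3 Hardness of Approximation for the Correlated Case

We reduce from the following problem.

> **Label Cover**
>
> *Input:* A bi-regular bipartite graph $(L,R,F)$ and a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f\in F$.
>
> *Find:* A labeling $\sigma$ of $L$ by $\Sigma$ and of $R$ by $\Sigma'$ that satisfies as many edges as possible. An edge $f=(u,v)$ is satisfied if $\pi_f(\sigma(u))=\sigma(v)$.

For every $\delta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish two kinds of instances [ALM+98, Raz98]; see [Fei98] for regularity. In a *yes-instance*, all edges can be satisfied. In a *no-instance*, at most a $\delta$ fraction can be. We fix a large constant $t$ and take $\delta=t^{-6}$.

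**Probes and Tests.** We work with tuples $\mathbf u\in L^t$ and tuple labels $\mathbf a\in\Sigma^t$. A *probe at* $(i,v)\in[t]\times R$ is a random pair $(\mathbf u,\pi)$ obtained as follows. Choose a uniform edge $f$ at $v$, and let $u_i$ be its left endpoint. Choose the other coordinates of $\mathbf u$ independently and uniformly. Set $\pi(\mathbf a)=\pi_f(a_i)$.

If $v$ is uniform, then $\mathbf u$ is uniform in $L^t$. The dummy coordinates ensure that a solution gains little by concentrating its budget on a few tuples.

A *test* is drawn in four steps.

1. Choose $r\in[\nu-1]$ with probability $w_r/\Gamma$.
2. Choose a uniform $(s+r)$-set $M\subseteq[\mu]$, and a uniform sequence $c_1,\dots,c_r$ of distinct members of $M$.
3. Choose a uniform pair $(i,v)$, and $r$ independent probes $(\mathbf u^q,\pi^q)$, $q\in[r]$, at $(i,v)$.
4. Choose a uniform function $h:\Sigma'\to[t]$.

All probabilities involved have a common denominator of polynomial magnitude. So we can list polynomially many tests, with repetitions, such that a uniform entry of the list has this distribution. Let $N$ be the length of the list.

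**The Network.**

- There is a *source* $(c,\mathbf u,\mathbf a)$ for each $c\in[\mu]$, $\mathbf u\in L^t$ and $\mathbf a\in\Sigma^t$.
- Each entry of the list has $t$ *targets*, indexed by $j\in[t]$.
- For each $q\in[r]$, target $j$ receives an arc from every source $(c_q,\mathbf u^q,\mathbf a)$ with $h(\pi^q(\mathbf a))=j$. All arcs have probability $1$.
- Each target is an initial seed of the campaigns outside its set $M$. There are no other initial seeds. Every target is therefore open, with deficiency $r$.
- The budget is $k=\mu|L|^t$.

By repeating the list, we ensure that the number of sources plus $k$ is at most $N/t$.

Given a solution $\mathcal S$ and a test, let $B_{q,j}$ be the set of campaigns that $\mathcal S$ starts at sources $(c_q,\mathbf u^q,\mathbf a)$ with $h(\pi^q(\mathbf a))=j$. Call target $j$ *singly served* if $|B_{q,j}\cap M|\ge r$ for some $q$. Call it *shared* if $B_{q,j}\neq\emptyset$ for two different $q$. The next lemma is proved in Appendix B.

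**Lemma 2.**

1. *For a yes-instance, some feasible solution has value at least $N$.*
2. *For every feasible solution, a random test has at most $1/\Gamma$ singly served targets in expectation.*
3. *For a no-instance and every feasible solution, a random test has at most $3\mu^4/(2t)$ shared targets in expectation.*

**Theorem 3.** *For all constants $\mu\ge\nu\ge3$ and $\epsilon>0$, it is NP-hard to approximate correlated $\mu$-$\nu$-Balance within factor $\Gamma(\mu,\nu)-\epsilon$. This holds even if all arcs have probability $1$ and no directed path has two arcs.*

*Proof.* Consider a no-instance and a feasible solution $\mathcal S$. The sources, together with the targets at which $\mathcal S$ places a seed, contribute at most $N/t$ to $\Phi(\mathcal S)$. Any other target is counted only if $|M\cap\bigcup_qB_{q,j}|\ge r$. Such a target is singly served or shared. By Lemma 2,

$$\Phi(\mathcal S)\le N\Big(\frac1\Gamma+\frac{3\mu^4}{2t}+\frac1t\Big).$$

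For a large enough constant $t$, this is less than $N/(\Gamma-\epsilon)$. A yes-instance has optimum at least $N$. Since $\Phi$ can be evaluated exactly on these networks, an algorithm with factor $\Gamma-\epsilon$ distinguishes the two cases. ∎

## 4 Approximation Algorithm for the Correlated Case

**The Linear Program.** Fix a small constant $\epsilon>0$. We sample $T$ outcomes and let $\hat\Phi$ be the average of the objective over them. An *item* is a pair $\omega=(X,v)$ consisting of a sampled outcome and a node. For an open item, let $r_\omega$ be its deficiency and $M_\omega$ its missing set. Let $A_\omega$ be the set of nodes that reach $v$ in $X$.

We maximize $\sum_\omega z_\omega$, summed over the open items, subject to

$$
x\ge0,\qquad\sum_{u,c}x_{u,c}\le(1-\epsilon)k,\qquad \sum_{c\in M_\omega}y_{\omega,c}=r_\omega z_\omega,
$$

$$
0\le y_{\omega,c}\le z_\omega\le1,\qquad y_{\omega,c}\le\sum_{u\in A_\omega}x_{u,c}\qquad(c\in M_\omega).
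$$

Any feasible $\mathcal S$, scaled by $1-\epsilon$, gives a feasible point. The LP value is therefore at least $1-\epsilon$ times the number of items that $\mathcal S$ completes.

**Three Roundings.** Let $\eta=1/(\Gamma^+-1)$. For each pair $(u,c)$ independently, a rounding draws a Poisson number of independent bundles with leader $c$. It starts all their campaigns at $u$.

| Rounding | Mean number of bundles | Size of each bundle |
|---|---|---|
| Full | $x_{u,c}/\nu$ | $\nu$ |
| Mixed | $\eta\,x_{u,c}$ | distributed as $\beta$; bundles of size $\nu$ are discarded |
| Single | $x_{u,c}$ | $1$ |

The *load* of a rounding is the total size of the bundles it keeps. By Lemma 1(3), each rounding has expected load $\sum x_{u,c}$. We use the bundles of size $\nu$ in a separate rounding because, on their own, they never unbalance a node that no campaign reached initially.

> **Algorithm BundleRound**
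>
> 1. Sample $T$ outcomes.
> 2. If $k<4\nu^2/\epsilon^3$, maximize $\hat\Phi$ by enumeration and stop.
> 3. Solve the linear program.
> 4. Run each rounding repeatedly. Replace any result that has more than $k$ pairs by $\emptyset$.
> 5. Return the result with the largest value of $\hat\Phi$.

For an open item, let $Q_F,Q_M,Q_S$ be the probabilities that Full, Mixed and Single complete it, before any replacement. The following lemma reduces the analysis to one item at a time. Its proof, which also fixes $T$ and the number of repetitions, is in Appendix C.

**Lemma 4.** *Let $\alpha_F\ge1$ and $\alpha_M,\alpha_S\ge0$ be constants with sum $\alpha\le\nu+2$. Suppose that every open item satisfies*

$$\alpha_FQ_F+\alpha_MQ_M+\alpha_SQ_S\ge z_\omega.$$

*Then for every constant $\epsilon'>0$ and every $\delta\in(0,1/2]$, BundleRound with suitable parameters achieves factor $\alpha+\epsilon'$ with probability at least $1-\delta$. Its running time is polynomial in the input size and $\log(1/\delta)$.*

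**Completing One Item.** Fix an open item with $z_\omega>0$ and drop the index $\omega$. Put $p=r/\nu$ and $\lambda=\eta z$.

Only bundles placed in $A$ affect the item, and ignoring some of them only lowers its chance of completion. By Poisson thinning, we may therefore assume that each leader $c\in M$ has total $x$-mass exactly $y_c$ in $A$, and that other leaders have none. The total mass is then $rz$. This gives

$$
Q_F\ge1-e^{-pz},\qquad Q_M\ge1-e^{-(1-p)\lambda}.\tag{1}
$$

For the second bound, note that Mixed draws $r\lambda$ bundles on average. By Lemma 1, each of them is kept and completes the item by itself with probability $1/r-1/\nu$.

These bounds suffice for factor $\Gamma+2$. The sharper factor uses the fact that several bundles can complete an item jointly. To measure this, let bundles with leader $c$ and size distributed as $\beta$ arrive in continuous time, at rate $y_c/z\le1$. None are discarded, and the total rate is $r$. Let $g(\tau)$ be the probability that the item is completed by time $\tau$.

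Mixed corresponds to running this process until time $\lambda$ and removing the bundles of size $\nu$. On average there are $p\lambda$ of those. Hence

$$Q_M\ge g(\lambda)-p\lambda.\tag{2}$$

**Lemma 5.** *Let $K=\max\{p/\eta,\;H_r-1\}$.*

1. *For every $r$, we have $g(\lambda)\ge\lambda-\lambda^2/2$.*
2. *For $r\ge3$, we have $g(\lambda)\ge\lambda-r^2\lambda^3$.*
3. *For every $r$, we have $g(\lambda)\ge\lambda+(K/2-4)\lambda^2$.*

The proof is in Appendix C. Let $r_0$ be an absolute constant with $H_{r_0}\ge17$.

**Lemma 6.** *Every open item satisfies*

$$
\frac{e}{e-1}\,Q_F+\frac{1}{1-e^{-\eta}}\,Q_M\ge z\tag{3}
$$

*and*

$$
(1+12\eta)\,Q_F+\frac1\eta\,Q_M+4\eta\,Q_S\ge(1-2r_0^2\eta^2)\,z.\tag{4}
$$

*Proof.* We may assume $z>0$. By (1) and concavity, the two terms in (3) are at least $pz$ and $(1-p)z$. This proves (3).

For (4), let $W=Q_F+Q_M/\eta$. From $Q_F\ge pz-p^2z^2/2$ and (2), we obtain

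$$W\ge g(\lambda)/\eta-p^2z^2/2 .$$

We have $\eta K\ge p$ by definition, and $p\le r\eta$ because $\Gamma^+\le\nu$. We distinguish four cases.

*Case $r\le2$.* Lemma 5(1) gives $W\ge z-\eta z^2/2-2\eta^2z$. So it suffices to show $Q_S\ge z^2/8$. For $r=1$ this follows from $Q_S\ge1-e^{-z}$. For $r=2$, Single delivers exactly two bundles with probability $2z^2e^{-2z}$. Since $y_c\le z$, their leaders differ with probability at least $1/2$. Thus $Q_S\ge e^{-2}z^2\ge z^2/8$.

*Case $3\le r<r_0$.* Lemma 5(2) gives $W\ge z-r^2\eta^2z-r^2\eta^2z/2\ge(1-2r_0^2\eta^2)z$.

*Case $r\ge r_0$ and $p\le1/2$.* Here $K\ge16$, so $K/2-4\ge K/4$. Lemma 5(3) gives $W\ge z+pz^2/4-p^2z^2/2\ge z$.

*Case $r\ge r_0$ and $p>1/2$.* Lemma 5(3) gives $W\ge z+(p-p^2)z^2/2-4\eta z^2\ge z-4\eta z$. Moreover, $Q_F\ge1-e^{-z/2}\ge z/3$. So the remaining term $12\eta Q_F$ is at least $4\eta z$. ∎

**Theorem 7.** *There is an absolute constant $C$ with the following property. For all constants $\mu\ge\nu\ge3$ and every $\delta\in(0,1/2]$, BundleRound approximates correlated $\mu$-$\nu$-Balance within factor*

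$$\Gamma+\min\{2,\;C/\Gamma\}$$

*with probability at least $1-\delta$. Its running time is polynomial in the input size and $\log(1/\delta)$.*

*Proof.* We have $1/(1-e^{-\eta})\le1+1/\eta=\Gamma^+\le\Gamma+1/3$. So the coefficients in (3) sum to less than $\Gamma+1.92$, and Lemma 4 gives factor $\Gamma+2$.

If $2r_0^2\eta^2>1/2$, then $\Gamma<2r_0+1$. In this case $2\le C/\Gamma$ for a suitable $C$, and we are done.

Otherwise, divide (4) by $1-2r_0^2\eta^2$. The coefficients then sum to

$$\frac{\Gamma^++16\eta}{1-2r_0^2\eta^2}=\Gamma^++O(\eta),$$

where we used $\Gamma^+=1+1/\eta$ and the implied constant is absolute. Also $\Gamma^+-\Gamma\le1/\nu\le\eta$. Since $\Gamma\ge3/2$, we have $\eta\le3/\Gamma$. The sum is therefore $\Gamma+O(1/\Gamma)$. Apply Lemma 4, with $\epsilon'=\min\{0.08,1/\Gamma\}$, to whichever set of coefficients has the smaller sum. ∎

## 5 Conclusion and Future Works

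For constants $\mu\ge\nu\ge3$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best approximation factor for correlated $\mu$-$\nu$-Balance lies between $\Gamma$ and $\Gamma+\min\{2,C/\Gamma\}$. It is linear in $\nu$ when users must see all campaigns, and logarithmic when they may miss a constant fraction of them.

We did not optimize $C$, and the value that our proof gives is large. For small $\nu$ our bounds therefore leave an additive gap of up to $2$, and the exact threshold for $\mu=\nu=3$ remains to be found. A second question is what happens when $\mu$ and $\nu$ grow with the network, since our reduction is polynomial only when they are constant.

## A Deferred Proofs for Section 2

**The Values of $\Gamma$.** For $s=0$, the only nonzero weights are $w_1=1$ and $w_2=(\nu-1)/2$.

For $s=1$, we have $\Gamma=1+\nu\sum_{r=2}^{\nu-1}\frac1{r^2(r-1)}$. The full series sums to $2-\pi^2/6$, and its tail is $O(\nu^{-2})$.

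For general $s\ge1$, write

$$\Gamma=1+\frac{\mu-1}{s}\sum_{r=2}^{\nu-1}\frac{a_r}{r},\qquad a_r=\frac{s^2}{(s+r-2)(s+r-1)} .$$

Then $1-2r/s\le a_r\le\min\{1,s/r\}$. Let $m=\min\{s,\nu\}$. The terms with $r<m$ sum to $\ln m+O(1)$. Terms with $r\ge m$ occur only if $m=s$, and they sum to at most $\sum_{r\ge s}s/r^2\le2$. Since $(\ln m)/s\le1\le\mu/s$, we obtain $\Gamma=\frac\mu s(\ln m+O(1))$.

## B Deferred Proofs for Section 3

*Proof of Lemma 2.* **(1)** Let $\sigma$ satisfy all edges, and apply it to tuples coordinatewise. For every $c$ and $\mathbf u$, start campaign $c$ at the source $(c,\mathbf u,\sigma(\mathbf u))$. This uses $k$ pairs. In every test, the target $h(\sigma(v))$ receives $c_1,\dots,c_r$ and is completed.

**(2)** Condition on $r$ and fix $q\in[r]$. The sets $B_{q,j}$ are determined by $(c_q,\mathbf u^q,\pi^q,h)$. The distribution of this tuple depends on neither $r$ nor $q$. The pair $(c_q,\mathbf u^q)$ is uniform among $k$ possibilities, and each source belongs to exactly one of them. Hence

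$$\mathbb E\sum_j|B_{q,j}|\le|\mathcal S|/k\le1 .$$

Given the tuple, $M$ is uniform among the $(s+r)$-sets containing $c_q$. If a nonempty $B_{q,j}$ does not contain $c_q$, then exchanging one of its elements for $c_q$ cannot decrease $|B_{q,j}\cap M|$. So in all cases, the conditional probability that $|B_{q,j}\cap M|\ge r$ is at most $P(|B_{q,j}|,r)$.

By a union bound over $q$ and Lemma 1(1), the expected number of singly served targets is at most

$$
\sum_{r=1}^{\nu-1}\frac{w_r}{\Gamma}\cdot r\cdot\mathbb E\sum_jP(|B_{1,j}|,r)\le\frac1\Gamma\,\mathbb E\sum_j|B_{1,j}|\le\frac1\Gamma .
$$

**(3)** Let $\Lambda(\mathbf u)$ be the set of labels $\mathbf a$ such that $\mathcal S$ places a seed at some source $(c,\mathbf u,\mathbf a)$. For uniform $\mathbf u$, we have $\mathbb E|\Lambda(\mathbf u)|\le\mu$.

Take two independent probes $(\mathbf u,\pi)$ and $(\mathbf u',\pi')$ at the same uniform pair $(i,v)$. Put $Z=\pi(\Lambda(\mathbf u))$ and $Z'=\pi'(\Lambda(\mathbf u'))$. A test has at most $\mu^2/2$ pairs of probes, so it suffices to prove

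$$\mathbb E\,|h(Z)\cap h(Z')|\le3\mu^2/t.\tag{5}$$

We bound separately the contributions of intersecting and of disjoint $Z,Z'$.

*Intersecting sets.* Let $\zeta$ be the probability that $Z\cap Z'\ne\emptyset$ and that both $\Lambda(\mathbf u)$ and $\Lambda(\mathbf u')$ have size at most $t^2$. Give every tuple $\mathbf u$ a uniform label from $\Lambda(\mathbf u)$. Independently, label every pair $(i,v)$ by drawing a probe $(\mathbf u',\pi')$ at it and applying $\pi'$ to a uniform member of $\Lambda(\mathbf u')$. Use arbitrary labels where these sets are empty.

With probability at least $\zeta/t^4$, a random probe at a uniform $(i,v)$ maps the label of its tuple to the label of $(i,v)$. By averaging, we can fix all labels, the index $i$ and the dummy coordinates so that this bound still holds. The only remaining randomness is a uniform edge of $F$, and the fixed labels define a labeling of $L$ and $R$. Hence $\zeta\le t^4\delta=t^{-2}$.

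By Markov's inequality, $\Pr[Z\cap Z'\neq\emptyset]\le2\mu/t^2+\zeta$. Since $h$ takes at most $t$ values, this event contributes at most $(2\mu+1)/t$ to (5).

*Disjoint sets.* Let $\varphi(\mathbf u)=\min\{t,|\Lambda(\mathbf u)|\}$. For fixed disjoint $Z$ and $Z'$, the images $h(Z)$ and $h(Z')$ are independent. Their intersection therefore has expected size at most $\varphi(\mathbf u)\varphi(\mathbf u')/t$.

Let $\varphi_i=\mathbb E[\varphi\mid u_i]$ for uniform $\mathbf u$. The two probes are independent given $(i,v)$, so Jensen's inequality and bi-regularity give

$$
\mathbb E[\varphi(\mathbf u)\varphi(\mathbf u')]=\mathbb E\big[\mathbb E[\varphi(\mathbf u)\mid i,v]^2\big]\le\frac1t\sum_{i=1}^t\mathbb E[\varphi_i^2]=(\mathbb E\varphi)^2+\frac1t\sum_{i=1}^t\operatorname{Var}\varphi_i .
$$

The coordinates of a uniform tuple are independent. So the functions $\varphi_i-\mathbb E\varphi$ are projections of $\varphi$ onto mutually orthogonal subspaces, and $\sum_i\operatorname{Var}\varphi_i\le\mathbb E\varphi^2\le t\mu$. Disjoint sets thus contribute at most $(\mu^2+\mu)/t$ to (5).

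The two contributions sum to at most $(\mu^2+3\mu+1)/t\le3\mu^2/t$. ∎

## C Deferred Proofs for Section 4

### C.1 Sampling and the budget

*Proof of Lemma 4.* There are at most $2^{\mu n}$ solutions, and the objective lies in $[0,n]$ in every outcome. Take $T=O(n^2(\mu n+\log(1/\delta))/\epsilon^2)$. By Hoeffding's inequality and a union bound, $|\hat\Phi-\Phi|\le\epsilon$ holds for all solutions with probability at least $1-\delta/2$. The optimum of $\Phi$ is at least $1$, so it suffices to approximate the optimum $\hat\Phi^*$ of $\hat\Phi$. Step 2 does this exactly and in polynomial time. Assume from now on that $k\ge4\nu^2/\epsilon^3$.

The load of each rounding has mean at most $(1-\epsilon)k$ and variance at most $\nu k$. Since $\nu^2\le\epsilon k/2$, Chebyshev's inequality shows that the load exceeds $k-\nu^2$ with probability at most $4\nu/(\epsilon^2k)\le\epsilon$.

For each triple $(u,c,B)$, consider the event that the rounding keeps at least one copy of the bundle $B$ for the pair $(u,c)$. These events are independent. Suppose that an open item is completed and that the result has more than $k$ pairs. Then at most $\nu$ of the triples present certify the completion, and the other triples present have total size greater than $k-\nu^2$.

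The inequality of van den Berg and Kesten [BK85] concerns two increasing events on independent bits. It says that they occur with disjoint certificates with probability at most the product of their probabilities. Hence the replacement in Step 4 preserves at least a $1-\epsilon$ fraction of each completion probability.

Let $N_0$ be the number of items that are not open. Each of them is initially reached by no campaign or by at least $\nu$. All of them are counted under Full, and also under $\emptyset$. Write $\mathcal S_F,\mathcal S_M,\mathcal S_S$ for the results after replacement. As $\alpha_F\ge1$, we get

$$
T\cdot\mathbb E\big[\alpha_F\hat\Phi(\mathcal S_F)+\alpha_M\hat\Phi(\mathcal S_M)+\alpha_S\hat\Phi(\mathcal S_S)\big]\ge N_0+(1-\epsilon)\sum_\omega z_\omega\ge(1-\epsilon)^2\,T\,\hat\Phi^* .
$$

So one rounding has expected value at least $(1-\epsilon)^2\hat\Phi^*/\alpha$. Its value never exceeds $\hat\Phi^*$. It therefore reaches $(1-\epsilon)^3\hat\Phi^*/\alpha$ with probability at least $\epsilon(1-\epsilon)^2/\alpha$. With $O(\nu\log(1/\delta)/\epsilon)$ repetitions, this happens at least once with probability at least $1-\delta/2$. Choosing $\epsilon$ small in terms of $\epsilon'$ and $\nu$ gives the lemma. ∎

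### C.2 Completion by several bundles

*Proof of Lemma 5.* Let $D(\tau)\in\{0,\dots,r\}$ be the number of campaigns that the item still needs at time $\tau$. Then $g(\tau)=\Pr[D(\tau)=0]$. The set of received campaigns is a finite Markov chain, so $g$ and $\mathbb E D$ are differentiable.

Suppose that $D=d\ge1$. The set $M'\subseteq M$ of campaigns still missing then has size $s+d$. For a new bundle $B$ with leader $c$, and for $1\le i\le d$, we have

$$
\Pr[\,|B\cap M'|\ge i\,]\ge\begin{cases}1/i&\text{if }c\in M',\\ 1/(i+1)&\text{if }c\notin M'.\end{cases}\tag{6}
$$

In the first case, apply Lemma 1(2) to an $(s+i)$-subset of $M'$ that contains $c$. In the second case, apply it to an $(s+i)$-subset of $M'$ with $c$ added.

The $r-d$ leaders in $M\setminus M'$ have total rate at most $r-d$. By (6), the item is therefore completed at rate at least

$$
d\cdot\frac1d+\frac{r-d}{d+1}=\frac{r+1}{d+1}.\tag{7}
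$$

**(1)** The rate (7) is at least $1$. Hence $g(\lambda)\ge1-e^{-\lambda}\ge\lambda-\lambda^2/2$.

**(2)** The first bundle completes the item with probability exactly $1/r$. It always leaves $D\le r-1$, because its leader lies in $M$. By (6), it leaves $D\le1$ with probability at least $1/(r-1)$. By (7), from a state with $D=d\ge1$ the second bundle completes the item with probability at least $\frac{r+1}{r(d+1)}$. So two bundles suffice with probability at least

$$
\frac1r+\Big(\frac1{r-1}-\frac1r\Big)\frac{r+1}{2r}+\Big(1-\frac1{r-1}\Big)\frac{r+1}{r^2}=\frac1r+\frac{(r+1)(2r-3)}{2r^2(r-1)} .
$$

This is at least $2/r$ when $r\ge3$. The number of arrivals by time $\lambda$ is Poisson with mean $r\lambda$. Counting only the cases of one or two arrivals gives

$$
g(\lambda)\ge e^{-r\lambda}\Big(r\lambda\cdot\frac1r+\frac{(r\lambda)^2}{2}\cdot\frac2r\Big)=\lambda e^{-r\lambda}(1+r\lambda)\ge\lambda(1-r^2\lambda^2).
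$$

**(3)** We first show that, when $D=d\ge1$, a new bundle lowers $D$ by at least $dK/r$ in expectation. The decrease equals $\min\{d,|B\cap M'|\}$. By (6), its expectation is at least

$$\sum_{i=1}^d\frac1{i+1}\ge\frac dr\,(H_r-1).$$

For the other term in $K$, generate $B$ in two steps. First choose a uniform $\nu$-set $B^+$ containing the leader. Then keep the leader and a uniform choice of $\beta-1$ other members of $B^+$. The set $B^+$ omits only $s$ campaigns, so it contains at least $d$ members of $M'$. Fix $d$ of them. Each is kept with probability at least

$$\frac{\mathbb E\beta-1}{\nu-1}\ge\frac1{\eta\nu}=\frac1r\cdot\frac p\eta .$$

This proves the claimed decrease.

Bundles arrive at rate $r$, so $(\mathbb E D)'\le-K\,\mathbb E D$. It follows that

$$\mathbb E D(\tau)\le re^{-K\tau}\le\frac r{1+K\tau}.$$

Lemma 1(3) gives $K\le1/\eta$ and $K\le r$. In particular, $K\tau\le1$ for $\tau\le\lambda$. Put $K'=rK/(r+2)$, so that $K-2\le K'\le K$. By (7) and the Cauchy–Schwarz inequality,

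$$
g'(\tau)\ge\mathbb E\Big[\frac{r+1}{D+1}\,\mathbf 1_{D\ge1}\Big]\ge\frac{(r+1)(1-g)^2}{\mathbb E D+1}.
$$

For $\tau\le\lambda$ this yields

$$
\frac{g'}{(1-g)^2}\ge\frac{(r+1)(1+K\tau)}{r+1+K\tau}=1+\frac{rK\tau}{r+1+K\tau}\ge1+K'\tau .
$$

Integrating from $0$ to $\lambda$ gives $g(\lambda)/(1-g(\lambda))\ge\ell$, where $\ell=\lambda+K'\lambda^2/2\le3\lambda/2$. Therefore

$$
g(\lambda)\ge\frac{\ell}{1+\ell}\ge\ell-\ell^2\ge\lambda+\Big(\frac K2-1-\frac94\Big)\lambda^2\ge\lambda+\Big(\frac K2-4\Big)\lambda^2 .\qquad∎
$$
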